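# Sharp rates for honest random forests on manifolds and in Wasserstein space under a Lipschitz Fréchet function

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the consistency theorem of Bulté and Sørensen for metric random forests can be strengthened. We work with $p\ge2$ covariates and with quantitative versions of their two assumptions: the conditional Fréchet function grows quadratically and is uniformly Lipschitz in the covariate. On every closed Riemannian manifold, and in the Wasserstein space over $[0,1]$, the minimax pointwise mean squared error is then of order $n^{-2/(2p+1)}$, in place of the Euclidean $n^{-2/(p+2)}$. No honest forest attains this rate, whatever its splitting rule. The best worst-case order for such forests is exactly $n^{-1/(p+1)}$. In the completed space of warping functions, by contrast, an honest forest attains the Euclidean rate up to logarithms.

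## 1. Introduction

We study the accuracy that random forests can reach when the response lies in a metric space and smoothness is imposed only on the conditional Fréchet function. Our focus is on lower bounds that hold for all splitting rules, and on estimators showing that these bounds are sharp.

Bulté and Sørensen (2023) introduced the Metric Random Forest (MRF). It predicts with a weighted Fréchet mean, as in Petersen and Müller (2019), and obtains the weights from trees grown with medoid splits. For honest trees they proved pointwise consistency under two assumptions: the conditional Fréchet function has a well-separated minimizer, and it is Lipschitz in the covariate. They tested the method on univariate distributions, on the sphere and on warping functions. They closed by asking for rates of convergence that rest on assumptions about the data generating process alone.

Existing rates use more structure. Qiu et al. (2024) add an entropy condition on the tree kernels and a growth condition on the expected forest objective. Schötz (2026) and Im and Kurisu (2026) obtain the Euclidean rate of Stone (1980) for kernel methods when the conditional law is Hölder in the 1-Wasserstein distance. They require, respectively, an upper curvature bound (with small support if the bound is positive) and a quadruple inequality. The matching lower bound of Im and Kurisu embeds the real line in the response space, so it is the Euclidean one. The lower bounds for forests and trees of Lin and Jeon (2006) and Tan et al. (2021) concern real responses. Fréchet means are known to be hard to estimate when quadratic growth fails (Eltzner and Huckemann, 2019) or when the mean is almost non-unique (Hundrieser et al., 2024). Our assumptions exclude both situations.

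In this article we answer the question of Bulté and Sørensen for their three kinds of data. Assume quadratic growth, a uniform Lipschitz constant and $p\ge2$ covariates. The worst-case mean squared errors at a point then have the following orders.

| Response space | Best estimator | Best honest forest |
|---|---|---|
| Distributions on $[0,1]$ | $n^{-2/(2p+1)}$ | $n^{-1/(p+1)}$ |
| Any closed Riemannian manifold | $n^{-2/(2p+1)}$ | $n^{-1/(p+1)}$ |
| Warping functions (up to $\log^4n$) | $n^{-2/(p+2)}$ | $n^{-2/(p+2)}$ |

With a real response, accuracy $\varepsilon$ costs $\varepsilon^{-(p+2)}$ observations. With a response on the circle it costs $\varepsilon^{-(2p+1)}$, and an honest forest needs $\varepsilon^{-(2p+2)}$. The last bound covers medoid splits, exact CART splits and even rules that know the true distribution. The manifold rates are unchanged if the conditional law is Lipschitz in the 1-Wasserstein distance. Thus the Euclidean rate of Schötz and of Im and Kurisu extends to no closed manifold under quadratic growth alone.

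Section 2 recalls Fréchet regression and honest forests. Section 3 defines the optimal estimators, and Section 4 states the results. Section 5 describes the least favourable distributions, and Section 6 concludes. All proofs are in the appendix.

## 2. Background

### 2.1. Fréchet regression

Let $(\Omega,d)$ be a metric space of finite diameter $D$. We observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair $(X,Y)\in[0,1]^p\times\Omega$, where $p\ge2$. The density of $X$ is fixed and bounded away from $0$ and $\infty$. Put
$$M(\omega;x)=\mathbb E[d(\omega,Y)^2\mid X=x],\qquad m(x)=\arg\min_{\omega\in\Omega}M(\omega;x).$$
We fix $x_0\in[0,1]^p$ and call $\mathbb E\,d(\hat m,m(x_0))^2$ the *risk* of an estimator $\hat m$. Three kinds of spaces are considered.

- The space $\mathcal W$ consists of the distributions on $[0,1]$ with the 2-Wasserstein metric. Quantile functions identify it with the compact convex set of non-decreasing maps $[0,1]\to[0,1]$ in $L_2$. Fréchet means in $\mathcal W$ are ordinary means.
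- A *closed manifold* is a compact connected smooth Riemannian manifold without boundary, of dimension $q\ge1$, with its geodesic distance.
- The space $\mathbb S_+=\{\psi\in L_2[0,1]:\psi\ge0,\ \|\psi\|=1\}$ has metric $\arccos\langle\psi,\psi'\rangle$. It is the completion of the space of warping functions in the square-root velocity representation.

### 2.2. Honest forests in metric spaces

Weights $w_i\ge0$ with $\sum_iw_i=1$ define the estimator
$$\hat m\in\arg\min_{\omega}M_n(\omega),\qquad M_n(\omega)=\sum_{i=1}^nw_i\,d(\omega,Y_i)^2. \tag{1}$$
Any measurable choice of minimizer is allowed. Minimizers exist by compactness; in $\mathbb S_+$ one first projects onto the cone generated by the responses and normalizes.

We call the weights *honest* if each $w_i$ is a function of $X_1,\dots,X_n$, of $(Y_j)_{j\ne i}$ and of independent auxiliary randomness. An honest tree in the sense of Wager and Athey (2018) gives weight only to observations whose responses were not used for splitting. Its weights are therefore honest, and so are those of any finite or infinite forest of such trees. For medoid splits, honesty requires that the candidate medoids come from the splitting sample.

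As in Bulté and Sørensen (2023), $M_n^\star$ and $m_n^\star$ denote the objective and estimator (1) when the weights of a symmetric tree are averaged over all subsamples of size $s$ and over the auxiliary randomness. We assume that the leaf containing $x_0$ has at least one observation that receives weight, and write $b$ for its expected diameter.

A simple example is the *midpoint forest*. Its trees halve the coordinates in turn down to depth $\lceil\log_2s\rceil$, and use the deepest non-empty cell containing $x_0$ as the leaf. A cell of depth $j$ has diameter $O(2^{-j/p})$ and is empty with probability at most $\exp(-cs2^{-j})$. Summing over $j$ gives $b=O(s^{-1/p})$.

## 3. Scale-dependent weights in metric spaces

The estimator (1) uses one neighbourhood of $x_0$ for all features of the response. We instead estimate coarse features from many neighbours and fine features from few. The same principle underlies tensor-product wavelet estimators (Neumann and von Sachs, 1997).

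Order the observations by increasing distance from $X_i$ to $x_0$, and let $Y_{(1)},Y_{(2)},\dots$ be the corresponding responses. Set
$$J=\Big\lfloor\frac{\log_2n}{2p+1}\Big\rfloor,\qquad\varepsilon=2^{-J},\qquad k_j=\lceil2^{3j/2}/\varepsilon\rceil\quad(0\le j\le J).$$
Then $\varepsilon\asymp n^{-1/(2p+1)}$, and $k_J\le n$ for large $n$.

**Wasserstein space.** For $i\ge1$, let $\Pi_i$ be the orthogonal projection onto step functions on the $2^i$ dyadic intervals, and put $\Pi_0=0$. The projections $R_0=I-\Pi_J$ and $R_j=\Pi_{J-j+1}-\Pi_{J-j}$, $1\le j\le J$, are mutually orthogonal and sum to $I$. The estimator $\tilde m$ is the metric projection onto $\mathcal W$ of
$$\sum_{j=0}^JR_j\bar Y_j,\qquad\bar Y_j=\frac1{k_j}\sum_{i\le k_j}Y_{(i)}. \tag{2}$$

**Closed manifolds.** Here finite differences along geodesics replace the projections. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\Omega$. For each pair of distinct points of $\mathcal N$, fix an order $(\omega,\omega')$ and put $r=d(\omega,\omega')$. Fix a unit-speed geodesic $\gamma:\mathbb R\to\Omega$ with $\gamma(0)=\omega$ and $\gamma(r)=\omega'$. With $t_j=2^jr$, define
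$$Q_j(y)=\frac{d(\gamma(t_j),y)^2-d(\omega,y)^2}{t_j},\qquad Z_j=Q_j-Q_{j+1}\ \ (j<J),\qquad Z_J=Q_J.$$
Since $\sum_jZ_j=Q_0$, the statistic
$$S(\omega,\omega')=\sum_{j=0}^J\frac1{k_j}\sum_{i\le k_j}Z_j(Y_{(i)}) \tag{3}$$
estimates $\{M(\omega';x_0)-M(\omega;x_0)\}/r$.

Say that $\omega$ beats $\omega'$ if $S(\omega,\omega')>0$, and that $\omega'$ beats $\omega$ otherwise. We combine these comparisons by the tournament of Birgé (2006). Let $\Lambda(\omega)$ be the largest distance from $\omega$ to a point that beats it, or $0$ if there is none. The estimator $\tilde m$ minimizes $\Lambda$ over $\mathcal N$.

## 4. Asymptotic theory

Fix $\lambda\in(0,1/4]$ and $L>0$.

**Assumption 1 (Quadratic growth).** For every $x$, the minimizer $m(x)$ exists, and for every $\omega$,
$$M(\omega;x)-M(m(x);x)\ge\lambda\,d(\omega,m(x))^2.$$

**Assumption 2 (Uniformly Lipschitz Fréchet function).** For all $\omega,x,x'$,
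$$|M(\omega;x)-M(\omega;x')|\le L\|x-x'\|.$$

Let $\mathcal P$ be the class of distributions satisfying both assumptions. They imply the two assumptions of Bulté and Sørensen, so our lower bounds apply in their setting too. The positive constants $c,C$ may change from line to line. They depend only on $\Omega,p,\lambda,L$ and the bounds on the density of $X$. All statements are for sufficiently large $n$.

We first give rates for the MRF. The splitting rule enters only through the expected leaf diameter.

**Proposition 1.** Suppose that the trees are honest and symmetric. Under every distribution in $\mathcal P$, the risk of $m_n^\star$ is at most

1. $C(b+s/n)$ if $\Omega$ is $\mathcal W$ or a closed manifold;
2. $C(b^2+s/n)\log^4n$ if $\Omega=\mathbb S_+$.

The first bound has $b$ where the Euclidean theory has $b^2$. The resulting rate cannot be improved by any honest choice of weights.

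**Theorem 1.** Let $\Omega$ be $\mathcal W$ or a closed manifold. There is a distribution $P_n\in\mathcal P$ under which every estimator (1) with honest weights satisfies
$$\mathbb E\,d(\hat m,m(x_0))^2\ge c\,n^{-1/(p+1)}.$$
The weights may depend on $P_n$. Conversely, the midpoint forest with $s=\lceil n^{p/(p+1)}\rceil$ has risk at most $Cn^{-1/(p+1)}$ throughout $\mathcal P$.

Other estimators do better by a power of $n$, but none reaches the Euclidean rate.

**Theorem 2.** Let $\Omega$ be $\mathcal W$ or a closed manifold, and recall that $p\ge2$. Then
$$c\,n^{-2/(2p+1)}\le\inf_{\hat m}\sup_{P\in\mathcal P}\mathbb E\,d(\hat m,m(x_0))^2\le C\,n^{-2/(2p+1)},$$
where the infimum is over all estimators. The estimator $\tilde m$ of Section 3 attains the upper bound.

On a closed manifold, Theorems 1 and 2 also hold if Assumption 2 is replaced by
$$W_1(P_{Y\mid X=x},P_{Y\mid X=x'})\le L\|x-x'\|. \tag{4}$$
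Indeed, (4) implies Assumption 2 with constant $2DL$, and our examples on manifolds satisfy (4).

**Theorem 3.** Let $\Omega=\mathbb S_+$. The minimax risk over $\mathcal P$ is at least $c\,n^{-2/(p+2)}$. The midpoint forest with $s=\lceil n^{p/(p+2)}\rceil$ has risk at most $Cn^{-2/(p+2)}\log^4n$ throughout $\mathcal P$.

## 5. Least favourable distributions

Adding Assumption 1 at $x$ and at $x'$, and then using Assumption 2, gives
$$d(m(x),m(x'))^2\le(L/\lambda)\|x-x'\|. \tag{5}$$
This is only Hölder continuity of order $1/2$. In the first two examples below, a change of order $\delta^2$ in the Fréchet function does move the mean by order $\delta$. Throughout we write
$$\theta_h(x)=\min\{1,\|x-x_0\|/h\}.$$

### 5.1. Univariate distributions

Let $1/\delta$ be an integer. For $1\le l\le1/\delta$ and $\sigma\in\{-1,1\}^{1/\delta}$, put
$$\phi_l(u)=\frac{\delta}{4\pi}\sin(2\pi u/\delta)\,\mathbf 1\{(l-1)\delta<u\le l\delta\},\qquad v_\sigma=\sum_l\sigma_l\phi_l.$$
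For $\theta\in[0,1]$, the function $F_{\theta,\sigma}(u)=u+\theta v_\sigma(u)$ is a distribution function with density between $1/2$ and $3/2$. Draw $U$ from it, and let $Y$ be the Bernoulli distribution with mass $U$ at zero. Its quantile function is $Y(u)=\mathbf 1\{u>U\}$. We write $\mu_{\theta,\sigma}$ for the law of $Y$. Its Fréchet mean has quantile function $F_{\theta,\sigma}$.

### 5.2. Spherical data and other manifolds

On a sphere, place a small mass just beside the antipode of the mean, and then move it to the other side of the antipode. All distances barely change, but the pull of this mass on the mean is reversed. We now carry out this construction on an arbitrary closed manifold.

Fix $o\in\Omega$, let $y^*$ be a point farthest from $o$, and put $\ell=d(o,y^*)$. By Berger's lemma (Cheeger and Ebin, 1975), there are distinct unit vectors $u_0,u_1$ at $o$ with $\exp_o(\ell u_j)=y^*$. We measure distances between unit tangent vectors in a fixed smooth embedding of the unit tangent bundle in a Euclidean space. The geodesic with initial velocity $v$ is denoted by $\gamma_v$.

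**Lemma 1.** There is a constant $K$ such that, for all small $\delta$ and every unit vector $v$ within $\delta$ of $u_0$ or $u_1$, the geodesic $\gamma_v$ is minimizing on $[-\delta,\ell-K\delta]$.

Extend $u_0,u_1$ to smooth unit vector fields $v_0,v_1$ near $o$. Let $\nu$ be the image under $\exp_o$ of the uniform law on the centred ball of radius $r_0$, where $r_0$ is the small constant of Lemma 2 in the appendix. Let $M_\nu$ be the Fréchet function of $\nu$.

For small $\eta,\delta>0$, put $\rho=\eta\delta$ and $r=\ell-K\delta$. For $\theta\in[0,1]$, let $a_\theta$ be the solution near $o$ of
$$(1-\rho)\nabla M_\nu(a)=2\rho r\{(1-\theta)v_0(a)+\theta v_1(a)\}. \tag{6}$$
Let $z_j(\theta)=\exp_{a_\theta}(rv_j(a_\theta))$. Writing $[z]$ for the point mass at $z$, define
$$\mu_\theta=(1-\rho)\nu+\rho(1-\theta)[z_0(\theta)]+\rho\theta[z_1(\theta)].$$

**Proposition 2.** For all sufficiently small $\eta$ and $\delta$, these laws are well defined, and the following hold with constants independent of $\eta$ and $\delta$.

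1. The law $\mu_\theta$ has Fréchet mean $a_\theta$, with quadratic growth constant $1/4$.
2. We have $d(a_\theta,o)\le C\rho$ and $d(a_0,a_1)\ge c\rho$.
3. We have $W_1(\mu_\theta,\mu_{\theta'})\le C\eta\delta^2|\theta-\theta'|$.

The use of extendable geodesics to obtain quadratic growth goes back to Ahidar-Coutrix et al. (2020). Here the extension has length only $\delta$, and the small mass $\rho$ compensates for this.

### 5.3. Space of warping functions

No example of this kind exists in $\mathbb S_+$. Squared distances are analytic there, and every direction can be detected along a long geodesic inside the space. Lemma 3 in the appendix uses these facts to show that two uniformly close Fréchet functions have close gradients, up to logarithmic factors. A response with two possible values is then least favourable up to logarithms.

## 6. Discussion

On closed manifolds and in $\mathcal W$, Assumptions 1 and 2 lead to two separate losses. The step from $n^{-2/(p+2)}$ to $n^{-2/(2p+1)}$ affects every estimator. The further step to $n^{-1/(p+1)}$ comes from predicting with a single set of honest non-negative weights. Better splits cannot remove it, whereas scale-dependent weights can.

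Our results concern worst-case pointwise risk, and the least favourable distributions depend on $n$. Theorem 1 does not cover signed weights or forests that are not honest, although Theorem 2 does. We do not claim that medoid splits attain the best honest rate. The condition $p\ge2$ is needed only for the upper bound of Theorem 2, and we leave the exact minimax order for $p=1$ open.

## Appendix A. Proofs

### A.1. Statement of useful theorems

**Theorem 4 (Itoh and Tanaka, 2001).** Let $N$ be a compact smooth submanifold of a closed manifold. For a unit normal vector $v$, let $t(v)$ be the largest $t$ such that $d(\gamma_v(t),N)=t$. Then $t(\cdot)$ is Lipschitz on the unit normal bundle of $N$.

We also use the following standard facts.

**(F1) Le Cam and Assouad** (Tsybakov, 2009). Suppose two laws of the sample have total variation distance at most $1/2$, and their targets are at distance $\Delta$. Then the minimax risk is at least $\Delta^2/16$. Suppose instead that the targets are $m_0+\sum_l\sigma_l\phi_l$ with orthogonal $\phi_l$, and that changing one sign changes the law of the sample by at most $1/2$ in total variation. Then the minimax risk is at least $\sum_l\|\phi_l\|^2/4$.

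**(F2) Chaining** (Ledoux and Talagrand, 1991). Let $G$ be a centred continuous process on a closed manifold, whose increments are sub-Gaussian with parameter $\sigma d(\omega,\omega')$. Then $\sup_{d(\omega,a)\le r}|G(\omega)-G(a)|$ has $L_4$ norm at most $C\sigma r$. This is Dudley's bound with covering numbers $C(r/u)^q$ at radius $u\le r$.

**(F3) Symmetrization and contraction** (Ledoux and Talagrand, 1991). If $Y^1,\dots,Y^k$ are i.i.d. in $\mathbb S_+$ and $\varphi$ is Lipschitz on $[0,1]$, then
$$\mathbb E\sup_{\omega\in\mathbb S_+}\Big|\frac1k\sum_l\varphi(\langle\omega,Y^l\rangle)-\mathbb E\varphi(\langle\omega,Y^1\rangle)\Big|^2\le\frac{C\operatorname{Lip}(\varphi)^2}k.$$

**(F4) Bernstein–Markov** (DeVore and Lorentz, 1993). Let $\vartheta\in[\pi/4,\pi/2]$. Let $G$ be holomorphic and bounded by $B$ on the complex $1/4$-neighbourhood of $[0,\vartheta]$. Then, for every integer $N\ge1$,
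$$|G'(0)|\le C\Big(N^2\sup_{[0,\vartheta]}|G|+Be^{-cN}\Big).$$
This follows by truncating the Chebyshev series at degree $N$ and applying Markov's inequality for polynomials.

### A.2. Geometric estimates

A tangent vector $W$ at $a$ is called *minimal* if $|W|=d(a,\exp_aW)$.

**Lemma 2.** On a closed manifold there are $\kappa,r_0>0$ with the following properties. If $V$ is minimal at $a$ and $y=\exp_aV$, then for every $W$,
$$d(\exp_aW,y)^2\le|V|^2-2\langle V,W\rangle+\kappa|W|^2. \tag{7}$$
If moreover $|V|\le2r_0$ and $W$ is minimal, then
$$d(\exp_aW,y)^2\ge|V|^2-2\langle V,W\rangle+\tfrac12|W|^2. \tag{8}$$
If $v$ is a unit vector at $a$, $\gamma_v$ is minimizing on $[-\delta,r]$ and $z=\gamma_v(r)$, then for every $W$,
$$-\frac{\kappa r}\delta|W|^2\le d(\exp_aW,z)^2-r^2+2r\langle v,W\rangle\le\kappa|W|^2. \tag{9}$$

*Proof.* Let $W(t)$ be the parallel transport of $W$ along $\gamma_V$. The path $t\mapsto\exp_{\gamma_V(t)}((1-t)W(t))$, $0\le t\le1$, joins $\exp_aW$ to $y$. Its energy bounds their squared distance and is smooth in $(a,V,W)$. At $W=0$ the energy has value $|V|^2$ and gradient $-2V$. Compactness gives (7) for $|W|\le1$. For $|W|>1$ it suffices to enlarge $\kappa$.

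Choose $r_0$ so that $18r_0$ is less than the injectivity radius, and so that $\operatorname{Hess}d(\cdot,y)^2\ge I$ within distance $18r_0$ of every $y$. Taylor's formula gives (8) when $|W|\le8|V|$. When $|W|>8|V|$, it follows from $d(\exp_aW,y)\ge|W|-|V|$.

The upper bound in (9) is (7). For the lower bound, put $\omega=\exp_aW$ and $a'=\gamma_v(-\delta)$. By (7),
$$d(\omega,a')\le\frac{d(\omega,a')^2+\delta^2}{2\delta}\le\delta+\langle v,W\rangle+\frac{\kappa|W|^2}{2\delta}.$$
Now use $d(\omega,z)\ge r+\delta-d(\omega,a')$ and $t^2\ge r^2+2r(t-r)$. ∎

*Proof of Lemma 1.* On a circle or a round sphere, $K=1$ works. Assume $q\ge2$, and let $\gamma=\gamma_{u_j}$.

*Sliding along the geodesic.* We claim that for some $K_1\ge1$ and all small $t>0$, the geodesic $\gamma$ is minimizing on $[-t,\ell-K_1t]$. Estimates of this type appear in Figalli et al. (2015); we give a direct proof.

Put $a=\gamma(-t)$ and $z=\gamma(\ell-K_1t)$. Suppose that
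$$d(a,z)=\ell-K_1t+t-\Delta\quad\text{with }\Delta>0.$$
The triangle inequality for $d(o,y^*)=\ell$ gives $\Delta\le2t$. Take a minimizing geodesic from $a$ to $z$. Let $\alpha$ and $\beta$ be the angles between its velocity and that of $\gamma$, at $a$ and at $z$ respectively. Running the smooth geodesic flow backwards from $z$ gives $\alpha\le C(\beta+\Delta)$, with $C$ independent of $K_1$.

Consider a hinge with angle $\vartheta$, one minimizing side of length $l\in[\ell/4,\ell]$, and another side of length $u\le\ell/8$. By Toponogov's theorem (Cheeger and Ebin, 1975), the distance between its ends is at most that of the same hinge in a plane of suitable constant negative curvature. That distance is at most
$$l-u\cos\vartheta+Cu^2\sin^2\vartheta.$$
Indeed, in curvature $-1$ the distance $f(u)$ has $f(0)=l$, $f'(0)=-\cos\vartheta$ and $f''=\coth f\,\sinh^2l\,\sin^2\vartheta/\sinh^2f$. Other negative curvatures follow by scaling.

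Let $w$ be the midpoint of the minimizing geodesic from $a$ to $z$. Apply the hinge bound at $a$ with angle $\alpha$, and at $z$ with angle $\pi-\beta$. This gives
$$\ell\le d(o,w)+d(w,y^*)\le\ell-\Delta+t(1-\cos\alpha)-K_1t(1-\cos\beta)+Ct^2(\alpha^2+K_1^2\beta^2).$$
Since $1-\cos\beta\ge\beta^2/5$, we obtain
$$\Delta\le C_1t(\beta^2+\Delta^2)-K_1t\beta^2/5+CK_1^2t^2\beta^2,$$
where $C_1\ge1$ is independent of $K_1$. Take $K_1=10C_1$. For small $t$ the coefficient of $\beta^2$ is negative, so $\Delta\le C_1t\Delta^2\le2C_1t^2\Delta$. This is a contradiction, and the claim follows.

*Perturbing the geodesic.* Let $\tau(v)$ be the largest $u$ such that $\gamma_v$ is minimizing on $[-u,u]$. The distance from $(a,z)$ to the diagonal of $\Omega\times\Omega$ is $d(a,z)/\sqrt2$. Hence the cut time of the diagonal in the unit normal direction $(v,-v)/\sqrt2$ is $\sqrt2\,\tau(v)$. By Theorem 4, $\tau$ is Lipschitz.

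If $v$ is within $\delta$ of $u_j$, then the velocities of $\gamma_v$ and $\gamma$ at the midpoint of $[-t,\ell-K_1t]$ are within $C\delta$ of each other. Therefore $\gamma_v$ is minimizing on $[-t+K_2\delta,\ \ell-K_1t-K_2\delta]$, where $K_2$ is independent of $t$ and $\delta$. Take $t=(K_2+1)\delta$. ∎

*Proof of Proposition 2.* The function $M_\nu$ is smooth near $o$. Its Hessian $H$ at $o$ satisfies $H\ge I$, and $\nabla M_\nu(o)=0$ by symmetry. By the implicit function theorem, the equation $\nabla M_\nu(a)=t_0v_0(a)+t_1v_1(a)$ has a smooth local solution with
$$\log_oa(t_0,t_1)=H^{-1}(t_0u_0+t_1u_1)+O(t_0^2+t_1^2).$$
Substituting $(t_0,t_1)=\frac{2\rho r}{1-\rho}(1-\theta,\theta)$ defines $a_\theta$ and proves part 2. It also gives $d(a_\theta,a_{\theta'})\le C\rho|\theta-\theta'|$.

For small $\eta$, the vector $v_j(a_\theta)$ is within $\delta$ of $u_j$. By Lemma 1, inequality (9) applies at $a_\theta$ to both atoms. Inequality (8) applies to the support of $\nu$. Integrate these lower bounds against $\mu_\theta$. The linear terms cancel by (6), so the excess Fréchet function at $\omega$ is at least
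$$\{(1-\rho)/2-\eta\kappa\ell\}\,d(\omega,a_\theta)^2\ge d(\omega,a_\theta)^2/4.$$
This proves part 1.

Both atoms are within $C\delta$ of $y^*$, and they move with speed at most $C\rho$ as $\theta$ varies. To pass from $\mu_\theta$ to $\mu_{\theta'}$, transfer mass $\rho|\theta-\theta'|$ between the atoms, and then move the atoms. The total cost is at most $C\rho\delta|\theta-\theta'|$, which proves part 3. ∎

**Lemma 3.** Let $g$ be the difference of the Fréchet functions of two probability measures on $\mathbb S_+$. For every integer $N\ge1$, the function $g$ is Lipschitz with constant $C(N^2\sup_{\mathbb S_+}|g|+e^{-cN})$.

*Proof.* The function $\varphi=\arccos^2$ extends holomorphically to $\mathbb C\setminus(-\infty,-1]$. We have $g(\omega)=\int\varphi(\langle\omega,y\rangle)\,\mu(dy)$, where $\mu$ is the difference of the two measures. Thus $g$ is smooth near $\mathbb S_+$ in the unit sphere of $L_2$.

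Fix $\omega\in\mathbb S_+$, and let $v\perp\omega$ be the spherical gradient of $g$ there. We may assume $v\ne0$. Normalize whichever of the positive and negative parts of $v$ has larger norm. This gives $\omega'\in\mathbb S_+$ with $|\langle v,\omega'\rangle|\ge\|v\|/\sqrt2$. Write $\omega'=\omega\cos\vartheta+u\sin\vartheta$, where $u\perp\omega$ is a unit vector. Then $\vartheta\in[\pi/4,\pi/2]$ and $|\langle v,u\rangle|\ge\|v\|/\sqrt2$.

Define
$$G(z)=\int\varphi(\langle\omega,y\rangle\cos z+\langle u,y\rangle\sin z)\,\mu(dy).$$
For $z\in[0,\vartheta]$, the argument of $\varphi$ lies in $[0,1]$ and $|G(z)|\le\sup|g|$. The derivative of the argument has modulus at most $\cosh(\operatorname{Im}z)$. On the $1/4$-neighbourhood of $[0,\vartheta]$, the argument therefore stays within $1/2$ of $[0,1]$. So $G$ is holomorphic there and bounded by an absolute constant.

Now (F4) bounds $|G'(0)|=|\langle v,u\rangle|$, and hence $\|v\|$. The lemma follows because $\mathbb S_+$ is geodesically convex. ∎

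### A.3. Rates of the MRF estimator

From now on we write $M=M(\cdot;x_0)$ and $m=m(x_0)$.

*Proof of Proposition 1.* We use the representation of U-statistics due to Hoeffding (1963). Put $k=\lfloor n/s\rfloor$. Choose $k$ disjoint subsamples of size $s$ at random and grow a tree on each. From the $l$th tree, draw a response $Y^l$ according to its weights at $x_0$. The variables $Y^1,\dots,Y^k$ are i.i.d., and
$$M_n^\star=\mathbb E[F\mid\text{data}],\qquad F(\omega)=\frac1k\sum_ld(\omega,Y^l)^2.$$
Let $\bar F=\mathbb EF$. By honesty, $\bar F(\omega)=\mathbb E\sum_iw_iM(\omega;X_i)$ for the weights $w_i$ of one tree. Hence $\sup|\bar F-M|\le Lb$. By Jensen's inequality, moment bounds for suprema of $F-\bar F$ and its increments also hold for $G=M_n^\star-\bar F$. Put $R=d(m_n^\star,m)$.

*Wasserstein space.* Here $m_n^\star$ is the conditional expectation of $k^{-1}\sum_lY^l$, so its variance is at most $1/k$. Its mean minimizes $\bar F$, so its squared bias is at most $2Lb/\lambda$.

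*Closed manifolds.* Assumption 1 and the minimality of $m_n^\star$ give
$$\lambda R^2\le2Lb+G(m)-G(m_n^\star).$$
By Hoeffding's inequality, (F2) applies to $F-\bar F$ with $\sigma=C/\sqrt k$. For $r^2\ge4Lb/\lambda$, Markov's inequality then yields $\mathbb P(r<R\le2r)\le C/(k^2r^4)$. Summing over the dyadic multiples of $(4Lb/\lambda+1/k)^{1/2}$ gives $\mathbb ER^2\le C(b+1/k)$.

*Warping functions.* Put $g=M_n^\star-M$. By (F3), $\mathbb E\sup|g|^2\le C(b^2+1/k)$. Since $\lambda R^2\le g(m)-g(m_n^\star)$, Lemma 3 gives $R\le C(N^2\sup|g|+e^{-cN})$. Take $N$ of order $\log n$ with $e^{-cN}\le1/n$. ∎

The upper bounds in Theorems 1 and 3 follow by inserting $b\le Cs^{-1/p}$.

### A.4. Lower bound for honest weights

Although $w_i$ ignores $Y_i$, it may depend on all other responses. The errors of different observations could therefore be arranged to cancel. The next lemma limits this cancellation by a discrete integration by parts.

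**Lemma 4.** Let $\zeta(X,Y)$ take values in an interval of length $A$, and let $\beta,h,\sigma>0$. Suppose that for every $x$,
$$\mathbb E[\zeta\mid X=x]\ge\beta\,\theta_h(x),\qquad\operatorname{Var}[\zeta\mid X=x]\ge\sigma^2.$$
Then all honest weights satisfy
$$\mathbb E\Big|\sum_iw_i\zeta(X_i,Y_i)\Big|\ge c\min\{\beta,(1+nh^p)^{-1/2}\},$$
where $c$ depends only on $A$, $\sigma$, $p$ and the upper bound on the density of $X$.

*Proof.* Let $I=\{i:\|X_i-x_0\|<h\}$. With probability at least $1/2$, we have $|I|\le N:=C(1+nh^p)$, where $C\ge1$. Condition on covariates with this property and on the auxiliary randomness.

Write $\zeta(X_i,Y_i)=\beta_i+e_i$, where $\beta_i\ge0$ is the conditional mean. The $e_i$ are independent and centred, and $|e_i|\le A$. Put $G=\sum_iw_i(\beta_i+e_i)$. By honesty, $\mathbb EG=\mathbb E\sum_iw_i\beta_i$. If $\mathbb E\sum_{i\notin I}w_i\ge1/2$, this gives $\mathbb E|G|\ge\beta/2$.

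Otherwise, put $S=\sum_{i\in I}e_i$ and $T=4A\sqrt N$. Let $\psi(t)$ be $t/T$ clipped to $[-1,1]$. For $i\notin I$, honesty gives $\mathbb E[w_ie_i\psi(S)]=0$.

For $i\in I$, the pair $(w_i,S-e_i)$ is independent of $e_i$. The product $e_i\{\psi(S)-\psi(S-e_i)\}$ is always non-negative, and it equals $e_i^2/T$ when $|S-e_i|\le3A\sqrt N$. Therefore
$$\mathbb E[w_ie_i\psi(S)]\ge\frac{\sigma^2}T\mathbb E\big[w_i\mathbf 1\{|S-e_i|\le3A\sqrt N\}\big]\ge\frac{\sigma^2}T\mathbb E\big[w_i\mathbf 1\{|S|\le2A\sqrt N\}\big].$$
Chebyshev's inequality gives $\mathbb P(|S|>2A\sqrt N)\le1/4$. Summing over $i$, we obtain
$$\frac{\sigma^2}{4T}\le\mathbb E\Big[\psi(S)\sum_iw_ie_i\Big]\le\mathbb E|G|+\mathbb E\sum_iw_i\beta_i\le2\,\mathbb E|G|.$$
In both cases the bound follows on removing the conditioning. ∎

*Proof of Theorem 1 for $\mathcal W$.* The Fréchet function of $\mu_{\theta,\sigma}$ is $\|\omega\|^2+\int(1-2\omega)F_{\theta,\sigma}$. Every $\omega\in\mathcal W$ is a mixture of indicators of intervals $(u,1]$, so
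$$\Big|\int\omega v_\sigma\Big|\le\sup_u\Big|\int_u^1v_\sigma\Big|\le\frac{\delta^2}{4\pi^2}. \tag{10}$$
Since $\int v_\sigma=0$, the Fréchet function is $\delta^2$-Lipschitz in $\theta$. Assumption 1 always holds in $\mathcal W$.

Take $\sigma=(1,\dots,1)$, $v=v_\sigma$ and $h=\delta^2/L$. Let $P_n$ have conditional laws $\mu_{\theta_h(x),\sigma}$. Then $P_n\in\mathcal P$ and $m(u)=u$. Put $e=1+v/\|v\|$, which has norm $\sqrt2$, and let $\zeta=\langle Y-m,e\rangle$. We have
$$\mathbb E[\zeta\mid X=x]=\theta_h(x)\|v\|,\qquad\|v\|=\frac\delta{\sqrt{32}\,\pi}.$$
By (10), $\langle Y,e\rangle=1-U+O(\delta)$. The conditional variance of $U$ is at least $1/24$, so that of $\zeta$ is bounded below for small $\delta$.

Since $\hat m=\sum_iw_iY_i$, Lemma 4 gives
$$\sqrt2\,\mathbb E\|\hat m-m\|\ge c\min\{\delta,(1+n\delta^{2p})^{-1/2}\}.$$
Take $1/\delta=\lceil n^{1/(2p+2)}\rceil$ and apply Jensen's inequality. ∎

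*Proof of Theorem 1 for closed manifolds.* Take $\delta=n^{-1/(2p+2)}$ and $h=\delta^2$. Let $P_n$ have conditional laws $\mu_{\theta_h(x)}$. For small $\eta$, Proposition 2 shows that $P_n$ belongs to $\mathcal P$ and satisfies (4). Its target is $a:=a_0$. The constants below are independent of $\eta$, which is fixed at the end.

*A linear statistic.* Define tangent vectors at $a$ by
$$V_i=\begin{cases}\log_aY_i&\text{if }Y_i\in\operatorname{supp}\nu,\\ rv_j(a)&\text{if }Y_i=z_j(\theta_h(X_i)).\end{cases}$$
The two atoms lie outside $\operatorname{supp}\nu$. They are distinct because a proper subsegment of a minimizing geodesic is the only minimizing geodesic between its ends. Since $\nabla M_\nu(a)=-2\int\log_ay\,\nu(dy)$, equation (6) at $\theta=0$ gives
$$\mathbb E[V_i\mid X_i=x]=\rho r\,\theta_h(x)\{v_1(a)-v_0(a)\}.$$

The component of $V_i$ along $v_1(a)-v_0(a)$ is bounded. Its conditional variance is bounded below, because $\mu_\theta\ge\nu/2$. Moreover $(1+nh^p)^{-1/2}\ge\delta/\sqrt2\ge\rho$. Lemma 4 therefore shows that $g=\sum_iw_iV_i$ satisfies
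$$\mathbb E|g|\ge c_1\rho. \tag{11}$$

*Comparison with the weighted mean.* For a minimal vector $W$ at $a$, put $\omega=\exp_aW$ and
$$E_i(W)=d(\omega,Y_i)^2-d(a,Y_i)^2+2\langle V_i,W\rangle.$$
If $Y_i\in\operatorname{supp}\nu$, then $0\le E_i(W)\le\kappa|W|^2$ by (7) and (8). If $Y_i=z_j(\theta)$, we claim that
$$-C(|W|^2+\rho^2)/\delta\le E_i(W)\le C|W|^2+C\rho^2/\delta. \tag{12}$$
For $|W|>r_0$, this holds because $E_i$ is bounded. For $|W|\le r_0$, put $a'=a_\theta$, so that $d(a,a')\le C\rho$. Then
$$\langle v_j(a'),\log_{a'}\omega-\log_{a'}a\rangle-\langle v_j(a),W\rangle=O(\rho|W|),$$
since the left side is smooth in $(a,a',W)$ and vanishes both when $a'=a$ and when $W=0$. Apply (9) at the base point $a'$, once to $\log_{a'}\omega$ and once to $\log_{a'}a$. Subtracting gives (12).

Let $t$ be the total weight of the observations that fall on atoms, divided by $\delta$. Honesty gives $\mathbb Et=\rho/\delta=\eta$. Summing the bounds on $E_i$ yields
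$$-Ct(|W|^2+\rho^2)\le M_n(\omega)-M_n(a)+2\langle g,W\rangle\le C_2|W|^2+Ct\rho^2.$$
Enlarge $C_2$ so that $|g|/C_2\le r_0$ always holds. Use the upper bound at $W=g/C_2$ and the lower bound at $\omega=\hat m$. With $R=d(\hat m,a)$, the minimality of $\hat m$ gives
$$|g|^2/C_2\le2|g|R+Ct(R^2+\rho^2),$$
and so $|g|\le CR+C\sqrt t\,(R+\rho)$. By (11) and the Cauchy–Schwarz inequality,
$$c_1\rho\le C(\mathbb ER^2)^{1/2}+C\sqrt\eta\,\rho.$$
Fix $\eta$ so small that $C\sqrt\eta\le c_1/2$. Then $\mathbb ER^2\ge c\eta^2\delta^2=c\eta^2n^{-1/(p+1)}$. ∎

### A.5. Minimax rates

*Proof of the lower bound in Theorem 2.* In $\mathcal W$, take $h=\delta^2/L$ and conditional laws $\mu_{1-\theta_h(x),\sigma}$. By (10), these distributions belong to $\mathcal P$. Their targets are $u+\sum_l\sigma_l\phi_l(u)$, and $\sum_l\|\phi_l\|^2=\delta^2/(32\pi^2)$.

Changing one sign alters the density of $U$ by at most one on an interval of length $\delta$, and only when $\|X-x_0\|<h$. The law of the sample thus changes by at most $Cn\delta^{2p+1}$ in total variation. Take $1/\delta=\lceil C'n^{1/(2p+1)}\rceil$ with $C'$ large, and apply (F1).

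On a closed manifold, fix a small $\eta$ and put $h=\delta^2$. Compare the conditional laws $\mu_{\theta_h(x)}$ with the constant conditional law $\mu_1$. By Proposition 2, both distributions belong to $\mathcal P$ and satisfy (4), and their targets are at least $c\delta$ apart. The conditional laws agree when $\|x-x_0\|\ge h$, and elsewhere they differ by at most $\rho$ in total variation. The laws of the samples therefore differ by at most $Cn\delta^{2p+1}$. Take $\delta=c'n^{-1/(2p+1)}$ with $c'$ small, and apply (F1). ∎

*Proof of the upper bound in Theorem 2.* Let $H_j$ be the distance from $x_0$ to its $k_j$th nearest covariate. The probability content of the ball of radius $H_j$ around $x_0$ is at least $cH_j^p$, and it has mean $k_j/(n+1)$. Since $p\ge2$ and $n\ge\varepsilon^{-(2p+1)}$,
$$\mathbb EH_j^2\le C(k_j/n)^{2/p}\le C\varepsilon^42^{3j/2}. \tag{13}$$
We condition on the covariates and show that the risk is $O(\varepsilon^2)$.

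*Wasserstein space.* The oscillations of $y\in\mathcal W$ over the $2^i$ dyadic intervals sum to at most one. Hence $\|(I-\Pi_i)y\|^2\le2^{-i}$, which also holds for $i=0$. It follows that $\|R_jy\|^2\le2^j\varepsilon$. The conditional variance of $R_j\bar Y_j$ is therefore at most $2^j\varepsilon/k_j\le\varepsilon^22^{-j/2}$.

Let $B_j$ be the conditional mean of $\bar Y_j-m$. By (5) and (13), $\mathbb E\|B_0\|^2\le C\,\mathbb EH_0\le C\varepsilon^2$. For $j\ge1$, we use the identity
$$M(\mathbf 1_{(u',1]};x)-M(\mathbf 1_{(u,1]};x)=2\int_u^{u'}m(x)-(u'-u).$$
By Assumption 2, the integral of $B_j$ over any interval is at most $LH_j$ in absolute value. Thus
$$\|R_jB_j\|\le\|\Pi_{J-j+1}B_j\|\le2^{J-j+1}LH_j,$$
and (13) gives $\mathbb E\|R_jB_j\|^2\le C\varepsilon^22^{-j/2}$. By orthogonality, (2) has mean squared error at most $C\varepsilon^2$. Projection onto $\mathcal W$ cannot increase the error.

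*Closed manifolds.* Add (7) for $W$ and $-W$ at the point $m$, and integrate. Since $m$ minimizes $M$, this gives
$$M(\omega)-M(m)\le2\kappa\,d(\omega,m)^2. \tag{14}$$
Put $H=\sum_j2^{-j}H_j$, so that $\mathbb EH\le C\varepsilon^2$ by (13). Choose $\omega^*\in\mathcal N$ within $\varepsilon$ of $m$. Let $r_*=C_0(\varepsilon+\sqrt H)$, where $C_0$ is a sufficiently large constant.

Consider the comparison of $\omega^*$ with a point $\omega^\circ\in\mathcal N$ at distance $r\ge r_*$, in whichever order was fixed for this pair. Assumption 1 and (14) give
$$M(\omega^\circ)-M(\omega^*)\ge\lambda(r-\varepsilon)^2-2\kappa\varepsilon^2\ge\lambda r^2/2.$$
By Assumption 2, the map $x\mapsto\mathbb E[Z_j(Y)\mid X=x]$ is $3L/t_j$-Lipschitz. The conditional bias of (3) is therefore at most $3LH/r\le\lambda r/4$. So $\omega^*$ wins unless (3) deviates from its conditional mean by at least $\lambda r/4$.

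We next bound the variance of (3). Fix $j<J$, and write $t=t_j$ and $f(u)=d(\gamma(u),y)^2$. By (7),
$$Z_j(y)=\frac{2f(t)-f(0)-f(2t)}{2t}\ge-\kappa t.$$
Also $|Z_j|\le4D$. For either order of the pair, $d(\gamma(t),m)\le t+r+\varepsilon\le3t$. By the minimality of $m$ and (14),
$$\mathbb E[Z_j(Y)\mid X=x_0]\le\frac{M(\gamma(t))-M(m)}t\le18\kappa t.$$
For $\|x-x_0\|\le H_j$, the conditional mean exceeds this by at most $3LH/r\le3Lt$. Since $|Z_j|\le Z_j+2\kappa t$, we conclude that
$$\mathbb E[Z_j(Y)^2\mid X=x]\le4D\,\mathbb E[|Z_j(Y)|\mid X=x]\le Ct_j.$$
The final bound also holds for $j=J$, because $|Z_J|\le2D$ and $t_J=r/\varepsilon\ge1$.

By Minkowski's inequality, the conditional standard deviation of (3) is at most $C\sum_j(t_j/k_j)^{1/2}\le C\sqrt{r\varepsilon}$. Grouped by observation, (3) is a sum of independent terms, each bounded by $4D\sum_jk_j^{-1}\le C\varepsilon$. Bernstein's inequality shows that $\omega^*$ loses to $\omega^\circ$ with conditional probability at most $2e^{-cr/\varepsilon}$.

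For $r\ge\varepsilon$, at most $C(r/\varepsilon)^q$ points of $\mathcal N$ lie within $r$ of $\omega^*$. Hence
$$\mathbb E\Lambda(\omega^*)^2\le\mathbb Er_*^2+2\sum_{\omega\in\mathcal N}d(\omega,\omega^*)^2e^{-c\,d(\omega,\omega^*)/\varepsilon}\le C\varepsilon^2.$$
If $\tilde m\ne\omega^*$, one of the two beats the other. Thus $d(\tilde m,\omega^*)\le\max\{\Lambda(\tilde m),\Lambda(\omega^*)\}=\Lambda(\omega^*)$. Since $d(\omega^*,m)\le\varepsilon$, the risk of $\tilde m$ is at most $C\varepsilon^2$. ∎

*Proof of the lower bound in Theorem 3.* Any three points of $\mathbb S_+$ lie on a great 2-sphere, so (8) holds in $\mathbb S_+$ with the constant $r_0$ of that sphere. Choose $y_0,y_1\in\mathbb S_+$ at distance $r_0$. Given $X=x$, let $Y=y_1$ with probability $\pi(x)$, and let $Y=y_0$ otherwise. By (8), the mean $m(x)$ is the point at fraction $\pi(x)$ along the arc from $y_0$ to $y_1$, and Assumption 1 holds.

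Compare $\pi\equiv1/2$ with $\pi(x)=1/2+c'h(1-\theta_h(x))$, where $h=n^{-1/(p+2)}$. For small $c'$, both choices satisfy Assumption 2. The Kullback–Leibler divergence between the laws of the samples is at most $Cc'^2nh^{p+2}\le1/2$, and the targets are $c'r_0h$ apart. Pinsker's inequality and (F1) complete the proof. ∎
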